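# On Identifying Perfect Maps from Low-Dimensional Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect map that is a tree or a polytree can be identified from two-dimensional marginal distributions. We ask which dimension is needed for other Bayesian networks. The *bypass number* of an edge is the number of attributes required to d-separate its ends once the edge is removed. If all bypass numbers are known to be at most a constant $k$, the perfect map can be computed, up to equivalence, from the exact marginals of dimension $k+3$ in polynomial time, however large its parent sets and separators are. Conversely, consider any class of networks that is closed under taking subgraphs and under omitting attributes with a single child, and allow arbitrary finite domains. If its largest bypass number is $k$, the dimension needed is $k+2$ or $k+3$, and both values occur. If its bypass numbers are unbounded, no dimension suffices. If such a class contains the polytrees, two-dimensional marginals suffice exactly when no two attributes are joined by more than one collider-free path.

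## 1 Introduction

A Bayesian network represents the conditional independences of a probability distribution by a directed acyclic graph (DAG), whose nodes are attributes with finite domains [13]. We write $\mathrm{pa}(v)$ for the parents of a node $v$, and $\mathrm{An}(X)$ for a set $X$ together with its ancestors. An inner node of a path is a *collider* if both of its edges on the path point to it. A path without colliders is a *trek*.

A set $Z$ *d-separates* two nodes $a,b\notin Z$, written $a\perp b\mid Z$, if every path between them contains a collider outside $\mathrm{An}(Z)$ or a non-collider in $Z$. Otherwise we write $a\not\perp b\mid Z$, and by convention $a\not\perp a\mid Z$. The *order* of such a statement is $|Z|$. Two sets are d-separated if each node of one is d-separated from each node of the other.

A DAG is an *independence map* of a distribution if all of its d-separations are conditional independences. It is a *perfect map* if the distribution has no further conditional independences. DAGs with the same d-separations are *equivalent*, and identifying a perfect map always means finding it up to equivalence.

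We use four standard facts.

- **(F1)** The *moral graph* of a DAG is obtained by joining all nodes with a common child and dropping directions. We have $a\perp b\mid Z$ iff $Z$ separates $a$ from $b$ in the moral graph of the subgraph induced by $\mathrm{An}(\{a,b\}\cup Z)$ [10].
- **(F2)** We have $a\not\perp b\mid Z$ iff $a$ and $b$ are joined by a *$Z$-open walk*. This is a walk, with repetitions allowed, on which every collider is in $Z$ and every other node is outside $Z$ [15].
- **(F3)** Two DAGs are equivalent iff they have the same skeleton and the same *v-structures* $a\to c\leftarrow b$ with $a,b$ nonadjacent [18]. From these data a member of the equivalence class can be built in $O(n^4)$ steps, where $n$ is the number of nodes [6]. Two DAGs are also equivalent iff one arises from the other by successively reversing *covered* edges, that is, edges $x\to y$ with $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$ [3].
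- **(F4)** Every DAG is a perfect map of some strictly positive distribution [12].

Borgelt [1] showed that any evaluation measure with a natural monotonicity property identifies the skeleton of a polytree from pairs of attributes. A polytree may have arbitrarily large parent sets, so their size does not decide how many attributes must be examined together. The question matters because the size of a contingency table is exponential in its dimension.

In this paper we identify the graph parameter that does decide it. Section 2 gives an algorithm whose tests are bounded in terms of this parameter. Section 3 shows that on every class with two natural closure properties, and over arbitrary finite domains, no method can save more than one dimension. It also determines how far beyond polytrees pairwise methods reach among these classes.

## 2 Identifying Perfect Maps with Few Bypasses

Trees and polytrees are found by constructing a maximum weight spanning tree [4, 14, 1]. For general DAGs the standard method is the PC algorithm [16], which deletes an edge when it has found a set that separates its ends. The order of its tests is therefore at least the size of the smallest separator of any *nonadjacent* pair. If only tests of small order are allowed, one can still describe all DAGs compatible with them [17, 19, 9], but in general these are not equivalent to each other.

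Our condition concerns the *adjacent* pairs instead.

**Definition 1.** The *bypass number* $\beta(e)$ of an edge $e=u\to v$ of $G$ is the least size of a set that d-separates $u$ and $v$ in $G-e$. We write $\beta(G)$ for the largest bypass number in $G$, and $\beta(G)=0$ if there is no edge.

The other parents of $v$ always form such a set, so $\beta(e)\le|\mathrm{pa}(v)|-1$. Often $\beta$ is much smaller. Polytrees have $\beta=0$. If a new node is placed in the middle of every edge of an arbitrary DAG, the result has $\beta\le1$, although its parent sets, separators, and treewidth can be arbitrarily large.

Following [1], we call a symmetric, nonnegative evaluation measure $m$ *admissible* if it has two properties. First, $m(a,b)=0$ exactly if $a$ and $b$ are independent. Second,

$$m(a,bZ)\ \ge\ m(a,Z),$$

with equality exactly if $a$ and $b$ are independent given $Z$. Here $Z$ and $bZ$ are treated as single attributes. Mutual information and the $\chi^2$ measure are admissible on strictly positive distributions [1]. An admissible measure decides an independence statement of order $j$ from a marginal of dimension $j+2$.

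**Theorem 1.** *Let a distribution over $n$ attributes have a perfect map $G$ with $\beta(G)\le k$. Then a DAG equivalent to $G$ can be computed from $k$ and the independence statements of order at most $k+1$. In particular, the values of any admissible measure on the marginals of dimension at most $k+3$ suffice. For fixed $k$ the computation takes $O(n^{k+3})$ tests and $O(n^{k+4})$ further steps.*

The proof first finds a topological order and then selects the parents of each node. We prepare it with five lemmas.

For an edge $e=u\to v$, let $M_v$ be the moral graph of the subgraph induced by $\mathrm{An}(v)\setminus\{v\}$, and let $B_e=\mathrm{pa}(v)\setminus\{u\}$. A *bypass* of $e$ is a path in $M_v$ from $u$ to $B_e$. Bypasses are *disjoint* if they share only $u$.

**Lemma 1.** *Let $e=u\to v$ be an edge of $G$.*

*(a) $\beta(e)$ is the largest number of disjoint bypasses of $e$.*

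*(b) There is a set $Z\subseteq\mathrm{An}(v)\setminus\{u,v\}$ of size $\beta(e)$ such that every $y\in\mathrm{An}(v)\setminus(Z\cup\{u,v\})$ satisfies, in $G$,*

$$y\perp u\mid Z\qquad\text{or}\qquad y\perp v\mid Z\cup\{u\}.$$

*Proof.* The set $\mathrm{An}(\{u,v\})$ of $G-e$ equals the set $\mathrm{An}(v)$ of $G$. Its moral graph in $G-e$ arises from $M_v$ by making $B_e\cup\{v\}$ complete. By (F1), a set that d-separates $u$ and $v$ in $G-e$ meets all bypasses. Conversely, a subset of $\mathrm{An}(v)\setminus\{u,v\}$ that meets all bypasses d-separates them. Menger's theorem gives (a).

Let $Z$ be a smallest such subset, and let $C$ be the component of $u$ in $M_v-Z$. Then $C\cap B_e=\emptyset$. If $y\notin C$, then $y\perp u\mid Z$, because the relevant moral graph is a subgraph of $M_v$.

Now let $y\in C$. In $G$, the moral graph of $\mathrm{An}(v)$ arises from $M_v$ by making $\mathrm{pa}(v)\cup\{v\}$ complete. A path in it from $y$ to $v$ that avoids $Z\cup\{u\}$ would have to reach $B_e$ within $M_v-Z$, which is impossible. Hence $y\perp v\mid Z\cup\{u\}$. □

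Put $t=k+1$, and call two DAGs *$t$-equivalent* if they have the same d-separations of order at most $t$. For distinct nodes write $x\Rightarrow y$ if

$$b\not\perp x\mid Z\quad\text{implies}\quad b\not\perp y\mid Z$$

whenever $|Z|\le t$, $x,y\notin Z$, and $b\notin Z\cup\{y\}$. The case $b=x$ says that no set of at most $t$ nodes d-separates $x$ and $y$. The relation $\Rightarrow$ is the same for $t$-equivalent DAGs.

The next two lemmas are a version of a construction by Wienöbst and Liśkiewicz [19]. We prove the form that we need.

**Lemma 2.** *(a) If $x$ is an ancestor of $y$ and no set of at most $t$ nodes d-separates them, then $x\Rightarrow y$.*

*(b) If $x\Rightarrow y$ and $y$ is not an ancestor of $x$, then adding the edge $x\to y$ gives a $t$-equivalent DAG.*

*Proof.* (a) Let $b\not\perp x\mid Z$. We also have $x\not\perp y\mid Z$. The two connecting paths given by (F1) both lie in the moral graph of $\mathrm{An}(\{b,y\}\cup Z)$, so $b\not\perp y\mid Z$.

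(b) Let $|Z|\le t$. Take a $Z$-open walk between two given nodes of the enlarged graph that uses the new edge as few times as possible, and suppose that it uses it. After reversing the walk if necessary, it contains a step from $x$ to $y$.

Let $D$ consist of $y$ and its descendants. Consider the longest subwalk that avoids $D$ and ends at this occurrence of $x$, and let $r$ be its first node. Either $r$ starts the whole walk, or the preceding edge points from $r$ into $D$. In both cases $r$ is a non-collider, however the walk continues.

The subwalk shows that $r\not\perp x\mid Z\setminus D$ in the old graph. Hence the old graph has a $(Z\setminus D)$-open walk from $r$ to $y$. Once this walk enters $D$, it can only follow edges forward, so it enters $D$ only with its last edge, which points to $y$. Substituting it for the part from $r$ to $y$ gives a $Z$-open walk with fewer uses of the new edge, a contradiction. □

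**Lemma 3.** *From the relation $\Rightarrow$ of $G$ one can compute in $O(n^4)$ steps a DAG $H$ with the following property: $H$ is equivalent to a DAG $H^*$ that contains $G$ and is $t$-equivalent to $G$.*

*Proof.* Let $H^*$ be maximal among the DAGs that contain $G$ and are $t$-equivalent to it. By (F3) it suffices to read its skeleton and v-structures from $\Rightarrow$.

Every edge $x\to y$ of $H^*$ satisfies $x\Rightarrow y$ by Lemma 2(a). Conversely, suppose that $x\Rightarrow y$ for nonadjacent nodes of $H^*$. If $y$ is not an ancestor of $x$, Lemma 2(b) allows us to add $x\to y$. Otherwise $y\Rightarrow x$ by Lemma 2(a), and we can add $y\to x$. Both contradict maximality. So $x$ and $y$ are adjacent iff $x\Rightarrow y$ or $y\Rightarrow x$.

Now let $a$ and $b$ be nonadjacent neighbors of $c$. If they do not form a v-structure at $c$, then $c\Rightarrow a$ or $c\Rightarrow b$. We show that neither holds if they do.

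Suppose that $a\to c\leftarrow b$ and, say, $c\Rightarrow a$. Let $d\not\perp b\mid Z$, where $|Z|\le t$, $a,b\notin Z$, and $d\ne a$. If $c\in Z$, extend an open walk from $d$ to $b$ by $b\to c\leftarrow a$. If $c\notin Z$, extend it by $b\to c$ and apply $c\Rightarrow a$. In both cases $d\not\perp a\mid Z$. Thus $b\Rightarrow a$, although $a$ and $b$ are nonadjacent, a contradiction. □

The graph $H$ may have many more edges than $G$, and these can hide v-structures of $G$. Small bypass numbers ensure that $H$ nevertheless orders the nodes correctly.

**Lemma 4.** *If $\beta(G)\le k$, then $H$ contains a DAG $G^\circ$ that is equivalent to $G$ and satisfies $\beta(G^\circ)\le k$.*

*Proof.* By (F3), $H$ arises from $H^*$ by reversing covered edges. By induction it suffices to treat one reversal, say of $x\to y$. If this edge is not in $G$, we leave $G$ unchanged.

Otherwise, choose $Z$ for this edge of $G$ as in Lemma 1(b). Let $q\neq x$ be a parent of $x$ or of $y$ in $G$. In $H^*$ the node $q$ is a parent of both. By $t$-equivalence, no set of at most $t$ nodes d-separates $q$ from $x$ or from $y$ in $G$. Lemma 1(b) forces $q\in Z$. Therefore

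$$|\mathrm{pa}_G(x)|\le k\qquad\text{and}\qquad|\mathrm{pa}_G(y)|\le k+1 .$$

Since $H^*$ is acyclic, $q$ is a descendant of neither $x$ nor $y$. If $q$ were missing from one of these two parent sets, that set would d-separate $q$ from the corresponding node, which we have just excluded. Hence $x\to y$ is covered in $G$ as well. Reversing it gives an equivalent DAG $G'$ contained in the modified $H^*$.

In $G'$ both $x$ and $y$ have at most $k+1$ parents, so the edges into them have bypass number at most $k$. For any other edge $f$, the edge $x\to y$ is covered in $G-f$. So $G-f$ and $G'-f$ are equivalent, and $\beta(f)$ is unchanged. □

**Lemma 5.** *Let $\beta(G)\le k$, let $<$ be a topological order of $G$, and let $x<v$. Let $L$ be the set of parents of $v$ that come after $x$. Then $x$ is a parent of $v$ iff there is a set $Z$ of at most $k$ nodes preceding $v$, with $x\notin Z$, such that*

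1. *$x\not\perp v\mid Z$, and*
2. *every $y\in\mathrm{An}(\{x\}\cup L\cup Z)\setminus(Z\cup\{x\})$ satisfies $y\perp x\mid Z$ or $y\perp v\mid Z\cup\{x\}$.*

*Proof.* If $x$ is a parent of $v$, Lemma 1(b) provides $Z$.

Suppose that $x$ is not a parent and that $Z$ satisfies condition 1. Take a path from $x$ to $v$ that is not blocked by $Z$. Since $v\notin\mathrm{An}(Z\cup\{x\})$, its last edge has the form $p\to v$, and $p\ne x$. So the path has an inner non-collider. Let $y$ be the first one. Then $y\notin Z$, and the two parts of the path show that

$$y\not\perp x\mid Z\qquad\text{and}\qquad y\not\perp v\mid Z\cup\{x\}.$$

If the edge before $y$ points away from $y$, then $y$ is a parent of $x$ or of a collider, so $y\in\mathrm{An}(\{x\}\cup Z)$. Otherwise this edge is $x\to y$, and the path continues forward until it meets a collider or $v$. In the first case $y\in\mathrm{An}(Z)$. In the second case $p$ is a descendant of $x$, so $p\in L$ and $y\in\mathrm{An}(L)$. In every case $y$ violates condition 2. □

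*Proof (of Theorem 1).* Evaluate all statements of order at most $k+1$ and compute $\Rightarrow$. Construct $H$ by Lemma 3 and take any topological order of it. By Lemma 4 this is a topological order of a DAG $G^\circ$ that is equivalent to $G$ and has $\beta(G^\circ)\le k$.

Process the nodes $v$ in increasing order. For each $v$, process its predecessors $x$ in decreasing order, and decide by Lemma 5 whether $x\to v$ belongs to $G^\circ$. At that moment $L$ and the subgraph on the predecessors of $v$ are known, so the criterion can be evaluated. The result is $G^\circ$.

There are $O(n^{k+3})$ statements. Computing $\Rightarrow$ takes $O(n^{k+4})$ steps, and the remaining work stays within this bound. □

Note that $\beta(G)=0$ describes the *simple* DAGs of [7]. De Campos and Huete [2] recovered these with tests of order 0 and 1, which is the case $k=0$ of Theorem 1.

## 3 The Dimension of the Marginals

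Theorem 1 uses the marginals only to test independences. Spanning tree methods extract more from them: they identify trees from pairs, although a conditional independence test needs a triple. In this section we bound what any use of the numerical values can gain.

### 3.1 Notation

Let $\mathcal C$ be a class of DAGs. We say that $\mathcal C$ is *determined in dimension $r$* if the following holds for all finite domains. Whenever two strictly positive distributions have perfect maps in $\mathcal C$ and agree on all marginals of dimension at most $r$, these maps are equivalent.

Let $\dim(\mathcal C)$ be the least such $r$, or $\infty$ if there is none. Let $\beta(\mathcal C)$ be the supremum of $\beta(G)$ over $G\in\mathcal C$.

To *omit* a node $w$ with exactly one child $c$ means to delete $w$ and to make its parents parents of $c$. This corresponds to leaving an attribute unrecorded that is not a common cause of others. An open walk stays open if each passage $p\to w\to c$ is replaced by $p\to c$ and each detour $c\leftarrow w\to c$ is cut out. Hence omitting a node creates no new d-separation.

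A class is *closed* if it is preserved by deleting edges, deleting nodes, and omitting nodes. Examples are the polytrees (with forests included), the simple DAGs, and the DAGs whose skeleton lies in a given minor-closed class.

### 3.2 A Lower Bound

**Theorem 2.** *Every closed class $\mathcal C$ that contains a DAG with an edge satisfies*

$$\beta(\mathcal C)+2\ \le\ \dim(\mathcal C)\ \le\ \beta(\mathcal C)+3 .$$

*In particular, $\mathcal C$ is determined in some finite dimension iff its bypass numbers are bounded.*

Call an edge $u\to v$ a *shortcut* if there is another directed path from $u$ to $v$. The first lemma reduces the theorem to shortcuts, and the second shows that a shortcut can be hidden from the marginals.

**Lemma 6.** *Let $\mathcal C$ be closed and $\beta(\mathcal C)\ge k\ge1$. Then some member of $\mathcal C$ has a shortcut $e=u\to v$ with $\beta(e)\ge k$ such that all its nodes lie in $\mathrm{An}(v)$.*

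*Proof.* Choose a member with an edge $e=u\to v$ satisfying $\beta(e)\ge k$, and with as few nodes as possible. By Lemma 1(a), all its nodes lie in $\mathrm{An}(v)$. If $e$ is a shortcut, we are done. Otherwise $v$ is the only child of $u$.

Since $k\ge1$, there are nodes other than $u$ and $v$. Let $w$ be the last of them in a topological order. Its children lie in $\{u,v\}$. If it had only one, we could omit it. As $u\notin\mathrm{pa}(w)$, this omission commutes with deleting $e$, so it would not decrease $\beta(e)$. That contradicts minimality. Thus $w$ is a parent of both $u$ and $v$, and $f=w\to v$ is a shortcut.

Among $k$ disjoint bypasses of $e$, at least $k-1$ avoid $w$. The second node of each is a parent of $u$, and is therefore adjacent to $w$ in $M_v$. Replacing their first node $u$ by $w$ gives $k-1$ disjoint bypasses of $f$. The path $(w,u)$ is a further one. So $\beta(f)\ge k$. □

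The next proof uses two known devices. One is splitting a secret among several paths [5]. The other is the *product* of distributions [8], in which every attribute becomes a tuple with one independent component for each factor.

A common independence map of the factors is an independence map of the product. A conditional dependence in any factor is also one in the product. Hence a common independence map of the factors is a perfect map of the product as soon as each of its statements $a\not\perp b\mid Z$ is a dependence in some factor.

**Lemma 7.** *Let $e=u\to v$ be a shortcut of $G$ with $\beta(e)\ge k$, and let all nodes lie in $\mathrm{An}(v)$. Then $G$ and $G-e$ are perfect maps of strictly positive distributions that agree on all marginals of dimension at most $k+1$.*

*Proof.* Consider a statement $a\perp b\mid Z$ that holds in $G-e$ but not in $G$. We construct strictly positive distributions $R$ and $R'$ on the same domains such that:

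- $G$ is an independence map of $R$, and $G-e$ is one of $R'$;
- $R$ and $R'$ agree on all marginals of dimension at most $k+1$;
- $a$ and $b$ are dependent given $Z$ under $R$.

This suffices. By (F4), take a strictly positive $Q$ with perfect map $G-e$. The product of $Q$ with all the $R$ and the product of $Q$ with all the $R'$ are as required.

*The paths.* The two graphs differ only at the childless node $v$, so $v\in\{a,b\}\cup Z$. Since $e$ is a shortcut, in both graphs the moral graph in (F1) contains all nodes. For $G-e$ it is the graph $M'$ obtained from $M_v$ by making $B_e\cup\{v\}$ complete. For $G$, the node $u$ is in addition joined to $B_e\cup\{v\}$.

These additional edges must connect $a$ to $b$. Hence $u\notin Z$, and we may assume that $a$ lies in the component $C$ of $u$ in $M'-Z$. The node $b$ lies in a different component, which contains $(B_e\cup\{v\})\setminus Z$. In particular, $b=v$ or $v\in Z$.

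Choose a path $\pi_a$ from $a$ to $u$ in $C$. If $b\ne v$, also choose a shortest path $\pi_b$ from $b$ to $B_e$ in $M'-Z$. Both paths lie in $M_v$ and avoid $Z$.

Each of $k$ disjoint bypasses of $e$ meets $Z$. Its segment from its last node in $Z$ to its end avoids $C$. Together with $\pi_a$, these segments are $k+1$ node-disjoint paths in $M_v$ from $Z\cup\{a\}$ to $\mathrm{pa}(v)$. For every set $T$ of at most $k$ nodes other than $v$, choose one of them, $\pi_T$, that avoids $T$.

*The distributions.* Attribute values are strings of bits, and sums are taken modulo 2. We carry out the following construction independently for $\pi_a$, for $\pi_b$ if it exists, and for every $\pi_T$.

Let the path be $(y_0,\dots,y_l)$. Each $y_i$ stores a fresh fair bit $\xi_i$. For $i\ge1$, the nodes $y_{i-1}$ and $y_i$ lie in $\{c_i\}\cup\mathrm{pa}(c_i)$ for some node $c_i\neq v$. This node stores $\xi_{i-1}+\xi_i$, and the sum is copied along a directed path from $c_i$ to a parent of $v$.

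Call $\xi_0$ the *key* of the path. It can be computed from the parents of $v$, which hold $\xi_l$ and all the sums. However, it is independent of the collection of sums, and nodes off the path store nothing else from this construction.

Under $R$, the node $v$ stores the sum of all keys, as computed from its parents. Under $R'$, it stores a fresh fair bit. Finally, every computed or copied bit is flipped independently with probability $\varepsilon\in(0,1)$. Both distributions are then strictly positive and have the required independence maps.

*The marginals.* The distributions agree on the nodes other than $v$. Let $T$ be a set of at most $k$ of these nodes. Under $R$, the value of $v$ is the sum of all keys and of some noise bits. The key of $\pi_T$ is independent of the other keys, the noise bits, and the values of $T$, taken together. Hence $v$ is a fair bit given $T$, just as under $R'$.

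*The dependence.* By continuity it suffices to consider $\varepsilon=0$ and then to choose $\varepsilon$ small. Write the value of $v$ as $K_a+K_b+K_Z$, grouping the keys according to whether their path starts at $a$, at $b$, or in $Z$.

If $b=v$, then $K_b=0$. Because of the key of $\pi_a$, the bit $K_a$ is fair given $Z$. If $v\in Z$, the keys of $\pi_a$ and $\pi_b$ make $K_a$ and $K_b$ independent and fair given $Z\setminus\{v\}$, so $K_a$ is again fair given $Z$. In both cases $K_a$ is a function of $a$ and also a function of $b$ and $Z$. Thus $a$ and $b$ are dependent given $Z$. □

*Proof (of Theorem 2).* The upper bound is Theorem 1. If $\beta(\mathcal C)\ge k\ge1$, Lemmas 6 and 7 give two members with different skeletons that cannot be told apart in dimension $k+1$. For $k=0$, one-dimensional marginals cannot distinguish a single edge from two isolated nodes. □

For example, the DAGs with outerplanar skeleton are not determined in any finite dimension. Take the multiples of $2^{-l}$ in $[0,1]$ as nodes. For odd $j$ and $1\le i\le l$, make $j2^{-i}$ a parent of $(j\pm1)2^{-i}$, and add the edge $0\to1$. The skeleton is outerplanar, and the $l$ levels give $l$ disjoint bypasses of this edge.

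### 3.3 Both Values Occur

**Theorem 3.** *For every $k\ge0$ there are closed classes with $\beta(\mathcal C)=k$ that have $\dim(\mathcal C)=k+2$ and $\dim(\mathcal C)=k+3$, respectively. In particular, the dimension in Theorem 1 cannot be lowered for any $k$.*

*Proof.* The DAGs with at most $k+2$ nodes form a class of the first kind.

For the second kind, let the *sources* $s_1,\dots,s_{k+2}$ be the parents of a node $a$, and let $b$ be one more node. Its parents are

- $s_1,\dots,s_k$ in $G_0$,
- all sources in $G_1$,
- $a,s_1,\dots,s_k$ in $G_2$.

The closed class generated by $G_1$ and $G_2$ has $\beta(\mathcal C)=k$. Indeed, $a\to b$ has bypass number $k$ in $G_2$. In every member, each node has either at most $k+1$ parents or only sources as parents.

It remains to find distributions with perfect maps $G_1$ and $G_2$ that agree in dimension $k+2$. We again use products. One factor is common to both; it is strictly positive and has the perfect map $G_0$.

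The other factors come in pairs, with one member for $G_1$ and one for $G_2$. In each of them, every source $s_i$ stores a fair sign $\mu_i\in\{\pm1\}$, and we put $\chi=\prod_i\mu_i$. The nodes $a$ and $b$ are signs, specified by their conditional means given their parents. All these means lie strictly between $-1$ and $1$.

*Type I.* Let $J$ be a set of one or two sources. Each of them stores a second fair sign, and $\sigma$ is the product of these second signs. The mean of $a$ is $(\sigma+\chi)/3$. The mean of $b$ is $(\sigma+8\chi)/12$ for $G_1$ and $a/4$ for $G_2$.

Bayes' rule gives $E[\chi\mid a,\sigma]=(3a-\sigma)/8$. Hence $E[b\mid a,\sigma]=a/4$ in both distributions, so they agree on the joint law of $a$, $b$, and the second signs. Any $k+1$ of the $\mu_i$ are jointly independent of these variables. A set of $k+2$ attributes containing $b$ has at most $k+1$ sources, so the two distributions agree on it. They also agree on every set without $b$.

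*Type II.* Let $j\in\{k+1,k+2\}$. The mean of $a$ is $\mu_j/2$. The mean of $b$ is $\chi/2$ for $G_1$ and $0$ for $G_2$. Given any $k+1$ attributes other than $b$, the sign $\chi$ is fair. So the marginals of dimension $k+2$ agree here too.

The following list contains all connections of $G_1$ or $G_2$ that are absent from $G_0$, each with a factor in which it is a dependence.

1. $s_i\not\perp b\mid Z$ with $i>k$ and $a\notin Z$. Use Type I with $J=\{s_i\}$. In both distributions the mean of $b$ given $s_i$ and $Z$ contains the term $\sigma/12$.
2. $s_i\not\perp s_j\mid Z$ with $b\in Z$ and $a\notin Z$. Use Type I with $J=\{s_i,s_j\}$. Given $Z$, the two second signs have covariance $b/12$.
3. $a\not\perp b\mid Z$ with $s_1,\dots,s_k\in Z$. Use Type I. For $G_2$, the sign $b$ is a noisy copy of $a$. For $G_1$, some source is missing from $Z$. Then $\chi$ is fair and independent of $\sigma$ given $Z$, so $a$ and $b$ have positive conditional covariance.
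4. $s_i\not\perp b\mid Z$ with $i>k$ and $a,s_1,\dots,s_k\in Z$. This occurs only in $G_1$. Use Type II with $j\ne i$. The mean of $b$ given $s_i$ and $Z$ is $\frac12\mu_1\cdots\mu_k\,\mu_i\,E[\mu_j\mid Z]$, and the last factor is not zero.

Hence the two products have the perfect maps $G_1$ and $G_2$. □

### 3.4 Pairwise Evaluation Measures

For dimension two, the setting of [1], the remaining ambiguity can be removed. Call a DAG *single-trek* if no two of its nodes are joined by more than one trek.

These DAGs form a closed class, since distinct treks after an omission come from distinct treks before it. The class is much larger than that of the polytrees. It contains, for instance, the incidence graphs of finite projective planes, directed from points to lines, which have on the order of $n^{3/2}$ edges.

**Theorem 4.** *A closed class that contains all polytrees is determined in dimension 2 iff all its members are single-trek. Moreover, any admissible measure $m$ identifies a single-trek perfect map as follows.*

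1. *Nodes $a$ and $c$ are adjacent iff $m(a,c)>0$ and no third node $b$ satisfies $m(a,c)<\min\{m(a,b),m(b,c)\}$.*
2. *Nonadjacent nodes $a$ and $c$ with a common neighbor form a v-structure with it iff $m(a,c)=0$.*

*Proof.* Suppose that a member has two treks between the same nodes. Their union contains a cycle made of one subpath of each. This cycle has one or two colliders. Delete everything outside it.

If it has one collider, omitting nodes reduces it to a triangle. A triangle has $\beta=1$, so $\dim(\mathcal C)\ge3$ by Theorem 2. If it has two colliders, omitting nodes reduces it to the graph $G_1$ of Theorem 3 with $k=0$. The corresponding $G_2$ is a polytree, so again $\dim(\mathcal C)\ge3$.

Now let the perfect map be single-trek. Then $m(a,c)>0$ iff a trek joins $a$ and $c$. We claim that every inner node $b$ of this trek satisfies $a\perp c\mid b$.

By symmetry, let $b$ be an ancestor of $a$. A path from $a$ to $c$ that is not blocked by $b$ cannot be a trek. Its first collider $d$ lies in $\mathrm{An}(b)$. Then the initial part of the path and a directed path from $d$ to $a$ are different treks between $a$ and $d$. This proves the claim.

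The two parts of the trek show that $a\not\perp b\mid c$ and $c\not\perp b\mid a$. As in [1, Lemma 1], admissibility gives $m(a,c)<m(a,bc)=m(a,b)$, and likewise $m(a,c)<m(b,c)$. So rule 1 rejects every nonadjacent pair.

Let $a\to c$ be an edge, and let $b$ be a third node with $m(a,b)>0$. If the trek from $b$ to $a$ contains $c$, then $m(a,b)<m(a,c)$. Otherwise it extends to a trek from $b$ to $c$ through $a$, and $m(b,c)<m(a,c)$. So rule 1 accepts every edge.

For rule 2, let $b$ be the common neighbor. If it is not a collider, then $(a,b,c)$ is a trek. If it is a collider, a trek between $a$ and $c$ would avoid $b$ by acyclicity, and would thus extend to a second trek between $a$ and $b$. □

Note that rule 1 is the pruning rule of the ARACNE algorithm [11], where it is used with mutual information and proven exact for trees. By Theorem 4, access to the complete pairwise tables does not extend its reach to any larger closed class.

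## 4 Conclusions

We have shown that a known bound $k$ on the bypass numbers allows a perfect map to be identified from marginals of dimension $k+3$. Any admissible evaluation measure can be used, and the time is polynomial for fixed $k$. For closed classes over arbitrary finite domains, at least $k+2$ dimensions are needed when $k$ is the largest bypass number. The single dimension that spanning tree construction saves over independence tests is therefore the most that any method can save on such a class. Among closed classes containing the polytrees, pairwise identification extends exactly to the single-trek DAGs.

The results concern exact marginals, and the lower bound uses large domains. It remains open whether that bound holds for binary attributes. Beyond the case covered by Theorem 4, it also remains open which closed classes take which of the two values in Theorem 2.
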